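# Sequential games and the monads that compute all subgame perfect plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt, Hedges and Zahn showed that the product of selection functions over the finite nonempty powerset monad does not in general return all subgame perfect plays of a sequential game. We determine, among all monads on sets, those over which it can. Games are finite and of perfect information. Each player is translated into a monadic selection function, which may depend on the round and the move sets, but not on the outcome function or the other players. In every subgame, the support of the product must be the set of subgame perfect plays. We prove that this is always possible exactly when the monad has *correlating sequences* of every finite size, a condition that does not mention games. Lists and probability distributions fail, whereas the reader, state and continuation monads succeed precisely when their parameter set is infinite. For games with $m$ outcomes, nondeterminism with a read-only environment suffices if and only if the environment has at least $m$ values. We also correct the original impossibility theorem to an exact characterisation.

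## 1 Introduction

A selection function on a set $X$ of moves is a map $(X\to R)\to X$. It is told which outcome each move leads to, and it picks a move. Escardó and Oliva [3] discovered that selection functions have a product, and that this product performs backward induction. If every player picks a best move, then the product, applied to the payoff function, is the play of one subgame perfect equilibrium.

Ties in the payoffs can produce many such plays. To collect them, it is natural to use selection functions with values in a monad $T$,
$$\mathcal J^T_R X=(X\to R)\to TX .$$
These again have a product when $R$ is a $T$-algebra [4] (see also [8]). Hedges [9] asked whether the finite nonempty powerset monad $\mathcal P_{\mathrm f}$ yields all subgame perfect plays in this way. Bolt, Hedges and Zahn [2] answered no. Their Theorem 19 states that if $(\varepsilon\otimes\delta)(q)$ is the set of subgame perfect plays for all $\delta$ and $q$, then $\varepsilon$ is constant. The negative answer also appears in Bolt's thesis [1], and we know of no later strengthening. The theorem concerns a single monad, and it multiplies the same selection functions that define the players' preferences.

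We remove both restrictions. We allow any monad on sets, any algebra, any encoding of outcomes, and any player-by-player translation, which may depend on the round and the move sets. The plays returned by a computation are read off as its *support*. We require the answer to be correct in every subgame.

Our main result, Theorem 12, says that this can be achieved for all finite games if and only if $T$ has the following property. For every finite nonempty set $C$ and every $\ell\ge1$, there are $g_1,\dots,g_\ell:T(C\sqcup\{*\})$ such that, for $1\le d\le\ell$ and $c\in C$, the support of
$$g_d\otimes\cdots\otimes g_1$$
contains exactly one tuple beginning with $c$, namely $(c,\dots,c)$. The same property is necessary even if payoffs lie in $\{0,1\}$ and only one play is wanted for each equilibrium payoff vector. Thus the impossibility extends to many monads, but is reversed for others, including the deterministic reader monad with infinitely many environments.

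Two further results concern nondeterminism itself. The monad $X\mapsto(E\to\mathcal P_{\mathrm f}X)$ handles all finite games with $m$ outcomes if and only if $|E|\ge m$. The monad of [2] is the case $|E|=1$. In the untranslated setting of [2], Theorem 19 turns out to be false as printed. We give a counterexample and prove the exact statement for any finite number of rounds.

Escardó and Oliva [5] extend the deterministic theory to dependent game trees, and leave other monads for future work. As we recall it, their Agda library [6] also uses nonempty lists to compute all optimal plays of games specified by single-valued quantifiers. All optimal plays of such a game have the same outcome [5, Theorem 4.4], so the difficulty treated here does not arise there.

**Outline.** Section 2.1 covers selection functions and supports, and Section 2.2 covers games. Section 3 corrects the theorem of [2]. Section 4 introduces translations and finds the exact size of environment needed. Section 5 proves the characterisation for arbitrary monads and applies it to examples.

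Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

We first fix notation for monads, and then recall how the equilibria of a game arise from those of its subgames.

### 2.1 Selection functions

Let $T$ be a monad on sets with unit $\eta$. For $t:TX$ and $\sigma:X\to TY$, we write bind as substitution, $t[\sigma]$ or $t[x\mapsto\sigma(x)]$. The monad laws read
$$(\eta x)[\sigma]=\sigma(x),\qquad t[\eta]=t,\qquad t[\sigma][\tau]=t[x\mapsto\sigma(x)[\tau]].$$
Tuples are written as words, and $()$ is the empty word. We put $x\cdot t=t[y\mapsto\eta(xy)]$. The dependent product of $a:TX$ and $f:X\to TY$ is
$$a\otimes f=a[x\mapsto x\cdot f(x)] .$$
We write $a\otimes b$ when $f$ is constantly $b$.

Given a $T$-algebra $\alpha:TR\to R$, the product [4] of $\varepsilon:\mathcal J^T_RX$ and $\delta:\mathcal J^T_RY$ is defined by $(\varepsilon\otimes\delta)(k)=a\otimes f$, where
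$$f(x)=\delta(\lambda y.\,k(xy)),\qquad a=\varepsilon\big(\lambda x.\,\alpha(f(x)[y\mapsto\eta\,k(xy)])\big).\tag{1}$$
Longer products are bracketed to the right.

**Definition 1 (Support).** Let $X$ be finite and $t:TX$. An element $x$ belongs to $\operatorname{supp}t$ if there are a set $Z$ and maps $\sigma,\tau:X\to TZ$ that agree away from $x$ and satisfy $t[\sigma]\ne t[\tau]$.

These are the essential variables of universal algebra. The support of a set is the set itself, that of a list is its set of entries, and that of a distribution is its set of points of positive probability.

**Lemma 2.** *Let $X,Y$ be finite and $t:TX$.*

1. *If $\sigma,\tau:X\to TZ$ agree on $\operatorname{supp}t$, then $t[\sigma]=t[\tau]$.*
2. *We have $\operatorname{supp}\eta x\subseteq\{x\}$, and $\operatorname{supp}t[\sigma]\subseteq\bigcup_{x\in\operatorname{supp}t}\operatorname{supp}\sigma(x)$ for every $\sigma:X\to TY$.*

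The last inclusion can be strict, since substitution may cause cancellation. The next lemma protects a variable from cancellation whenever some larger term singles it out. It lets us work without hypotheses on $T$.

**Lemma 3 (Isolation).** *Let $X,Y$ be finite, $a:TX$, $f:X\to TY$ and $x\in X$. Suppose that $\operatorname{supp}(a\otimes f)$ contains exactly one word beginning with $x$, say $xy_0$. Let $\sigma,\sigma':Y\to TZ$ satisfy $\sigma(y_0)=\eta z$ and $\sigma'(y_0)=\eta z'$.*

1. *If $f(x)[\sigma]=f(x)[\sigma']$, then $z=z'$.*
2. *If $Z$ is finite, then $z\in\operatorname{supp}(f(x)[\sigma])$.*

*Proof.* (1) Suppose $z\neq z'$. Take $\tau,\tau':X\times Y\to TV$ that agree away from $xy_0$ and have $(a\otimes f)[\tau]\ne(a\otimes f)[\tau']$. Choose $\gamma:Z\to TV$ with $\gamma(z)=\tau(xy_0)$ and $\gamma(z')=\tau'(xy_0)$.

On words beginning with $x$, redefine
$$\tau(xy)=\sigma(y)[\gamma],\qquad \tau'(xy)=\sigma'(y)[\gamma].$$
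Neither map changes on $\operatorname{supp}(a\otimes f)$, so the two results remain different by Lemma 2. Both results are substitutions into $a$. At $x$ they substitute $f(x)[\sigma][\gamma]$ and $f(x)[\sigma'][\gamma]$, which are equal. At all other moves they also agree. This is a contradiction.

(2) Let $j:Z\to Z\sqcup\{\bullet\}$ be the inclusion, and let $j'$ agree with $j$ except that $j'(z)=\bullet$. If $z\notin\operatorname{supp}(f(x)[\sigma])$, then $f(x)[\sigma][\eta\circ j]=f(x)[\sigma][\eta\circ j']$. Part (1), applied to the composite substitutions, gives $z=\bullet$, which is false. ∎

### 2.2 Higher-order sequential games

Fix a nonempty set $O$ of outcomes. All move sets are finite and nonempty. A *player* with moves $X$ is a map $\varepsilon:(X\to O)\to\mathcal P_{\mathrm f}X$.

**Definition 4.** An $n$-round *game* $G$ consists of players $\varepsilon_1,\dots,\varepsilon_n$ with moves $X_1,\dots,X_n$, and an outcome function $q:\prod_iX_i\to O$. A *strategy profile* is a family $s_i:\prod_{j<i}X_j\to X_i$. Write $h^s$ for the play obtained by continuing the partial play $h$ according to $s$. The profile is *subgame perfect* if
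$$s_i(h)\in\varepsilon_i\big(\lambda x.\,q((hx)^s)\big)\qquad\text{for all }i\text{ and all }h:\textstyle\prod_{j<i}X_j .$$
We write $\mathrm{SP}(G)$ for the set of plays $()^s$ of such profiles, and put $\mathrm{Out}(G)=q(\mathrm{SP}(G))$.

For two rounds this is Definition 17 of [2]. In a *classical* game, outcomes are real payoff vectors and $\varepsilon_i(p)=\arg\max(\pi_i\circ p)$, which gives the usual notion of subgame perfection. The subgame after a partial play $h$ is denoted by $G_h$. We allow $n=0$, in which case $\mathrm{SP}(G)=\{()\}$.

For a player $\varepsilon$ and a family $S=(S_x)_{x\in X}$ of nonempty subsets of $O$, put
$$A_x(\varepsilon,S)=\Big\{p(x)\ \Big|\ p\in\prod_{x'}S_{x'},\ x\in\varepsilon(p)\Big\}\subseteq S_x .$$
These are the outcomes of $x$ that the player accepts under some expectation about the other moves. We write $A_x$ when the arguments are clear. Part (2) below is the standard backward recursion for sets of equilibrium paths; compare [7].

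**Lemma 5.**

1. *For each $p\in\prod_xS_x$ there is an $x$ with $p(x)\in A_x$. There is also an $x$ with $A_x=S_x$.*
2. *Every game has a subgame perfect play. If $G$ has first player $\varepsilon$ and $S_x=\mathrm{Out}(G_x)$, then*
$$xy\in\mathrm{SP}(G)\iff y\in\mathrm{SP}(G_x)\ \text{ and }\ q(xy)\in A_x(\varepsilon,S).$$

## 3 Impartial selection functions

We start in the setting of [2], where $T=\mathcal P_{\mathrm f}$ and $O=R$ is a semilattice. A player is both *witnessing* and *upwards closed* in the sense of [2, Definitions 8 and 9] exactly when
$$\varepsilon\Big(\lambda x.\bigvee S_x\Big)=\bigcup_{p\in\prod_xS_x}\varepsilon(p)\tag{2}$$
for all families of finite nonempty sets $S_x\subseteq R$. One further property is needed.

**Definition 6 (Impartial selection function).** A player $\varepsilon$ is *impartial* if $x\in\varepsilon(p)\iff x\in\varepsilon(p')$ whenever $p$ and $p'$ agree away from $x$.

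Such a player judges a move only by the outcomes of the other moves. The name is borrowed from the theory of peer selection [10]. A player with at least two moves who maximises a nonconstant utility is never impartial.

**Example 7.** Let $X=\{0,1\}$ and $R=\{\bot<\top\}$. Put $\varepsilon(p)=\{0,1\}$ if $p(0)=\top$, and $\varepsilon(p)=\{0\}$ otherwise. This player is impartial and not constant. It satisfies (2), because $\bigvee S_0=\top$ exactly when $\top\in S_0$.

**Theorem 8.** *Let $n\ge2$, and let $\varepsilon_1,\dots,\varepsilon_{n-1}$ be players over a semilattice $R$. The following are equivalent.*

1. *Each of these players is witnessing, upwards closed and impartial.*
2. *For every last move set $X_n$, last player $\varepsilon_n$ and outcome function $q$, the resulting game $G$ satisfies $\big(\bigotimes_{i=1}^n\varepsilon_i\big)(q)=\mathrm{SP}(G)$.*

*Proof.* Write $\Pi(H)$ for the product belonging to a game $H$.

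$1\Rightarrow2$: We use induction on the number of remaining rounds. The claim is immediate for the last round. Suppose that $\Pi(H_x)=\mathrm{SP}(H_x)$ for all $x$, and let $S_x=\mathrm{Out}(H_x)$. By (1) and (2), $\Pi(H)$ consists of the plays $xy$ with $y\in\mathrm{SP}(H_x)$ and $A_x\neq\emptyset$. By impartiality, a nonempty $A_x$ equals $S_x$. Lemma 5 now gives $\Pi(H)=\mathrm{SP}(H)$.

$2\Rightarrow1$: Fix $i<n$ and finite nonempty sets $S_x\subseteq R$ for $x\in X_i$. Choose $X_n$ and $u:X_i\times X_n\to R$ so that $u(x,-)$ has image $S_x$. Let $\varepsilon_n$ always return $X_n$, and put $q(x_1\cdots x_n)=u(x_i,x_n)$.

Suppose that all immediate subgames of some game equal one game $K$. Deleting the first move from its subgame perfect plays then gives exactly $\mathrm{SP}(K)$, by Lemma 5 with $p$ constant. Deleting the first move from its product gives exactly $\Pi(K)$, since players return nonempty sets.

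This observation applies at every round other than $i$ and $n$. Hence the subgame $H$ starting at round $i$ satisfies $\Pi(H)=\mathrm{SP}(H)$, and both $\Pi(H_x)$ and $\mathrm{SP}(H_x)$ have outcome set $S_x$. Comparing the outcomes of plays that begin with $x$, we obtain
$$A_x(\varepsilon_i,S)=\begin{cases}S_x&\text{if }x\in\varepsilon_i(\lambda x'.\bigvee S_{x'}),\\ \emptyset&\text{otherwise.}\end{cases}$$
This implies (2). If $p$ and $p'$ agree away from $x$, take $S_{x'}=\{p(x'),p'(x')\}$. Then $x\in\varepsilon_i(p)$ forces $p'(x)\in A_x$, which means that $x\in\varepsilon_i(p')$. So $\varepsilon_i$ is impartial. ∎

Example 7 is therefore a counterexample to Theorem 19 of [2]. The proof there treats a context that differs from $p_1$ only at $x$ as though it were an arbitrary second context $p_2$. Its intended conclusion about maximising players remains true.

## 4 Relation to read-only environments

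Theorem 8 leaves open whether a different monad, or different selection functions, might compute the equilibria of the given players. We now make this question precise.

**Definition 9 (Translation).** A *shape* is a list $(X_1,\dots,X_n)$ of move sets. A *translation* into $T$, for this shape and the outcome set $O$, consists of

- a $T$-algebra $\alpha:TR\to R$ and a map $\iota:O\to R$;
- for each $i$, a map $\varepsilon\mapsto\varepsilon^{(i)}$ from players with moves $X_i$ to $\mathcal J^T_RX_i$.

For a game $G=(\varepsilon_i,\dots,\varepsilon_n;q)$ on the move sets $X_i,\dots,X_n$, put
$$\Pi(G)=\big(\varepsilon_i^{(i)}\otimes\cdots\otimes\varepsilon_n^{(n)}\big)(\iota\circ q).$$
The translation is *exact* if $\operatorname{supp}\Pi(G)=\mathrm{SP}(G)$ for every $i$ and every such $G$.

Quantifying over $i$ expresses correctness in every subgame. For a game with no rounds we set $\Pi(G)=\eta()$. Formula (1) becomes
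$$\Pi(G)=\varepsilon_i^{(i)}(\kappa)\otimes\lambda x.\,\Pi(G_x),\qquad\kappa(x)=\alpha\big(\Pi(G_x)[y\mapsto\eta\,\iota\,q(xy)]\big).\tag{3}$$
If $R$ is the free algebra $TO$ and $\iota=\eta$, then simply $\kappa(x)=\Pi(G_x)[y\mapsto\eta\,q(xy)]$.

For a set $E$ of environments, let $T_EX=(E\to\mathcal P_{\mathrm f}X)$, with unit and bind computed separately in each environment. The support of $t:T_EX$ is $\bigcup_et(e)$.

**Theorem 10.** *Let $O$ be finite, with $m$ elements.*

1. *The monad $T_E$ has an exact translation for every shape if and only if $|E|\ge m$. In that case $\varepsilon^{(i)}$ can be chosen independently of $i$ and of the rest of the shape.*
2. *If a monad $T$ has an exact translation for the shape $(\{\mathsf{go},\mathsf{stop}\},O)$, then $|T\{0,1\}|\ge2^m$.*

*Proof.* We give the construction first and the two lower bounds afterwards.

*Construction.* Choose a surjection $\theta:E\to O$, and take $R=T_EO$ and $\iota=\eta$. Given a player $\varepsilon$ and $\kappa:X\to R$, put
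$$S_x=\bigcup_e\kappa(x)(e),\qquad D_e=\bigcup_x\big(\kappa(x)(e)\cap A_x(\varepsilon,S)\big).$$
Lemma 5(1), with $p(x)\in\kappa(x)(e)$, shows that $D_e\ne\emptyset$. Let $r_e=\theta(e)$ if this lies in $D_e$, and otherwise choose any $r_e\in D_e$. Define
$$\varepsilon^{(i)}(\kappa)(e)=\{x\mid r_e\in\kappa(x)(e)\cap A_x\}.$$
We prove the following for all $e$, by induction on the number of rounds.

- (a) The set $\Pi(G)(e)$ consists of subgame perfect plays, all with the same outcome.
- (b) If $\theta(e)\in\mathrm{Out}(G)$, then $\Pi(G)(e)$ is the set of all subgame perfect plays with outcome $\theta(e)$.

Since $\theta$ is onto, these statements imply exactness. They are trivial for a game with no rounds.

Suppose they hold for every $G_x$, and take $\kappa$ as in (3). Then each $\kappa(x)(e)$ is a singleton and $S_x=\mathrm{Out}(G_x)$. Any $xy\in\Pi(G)(e)$ has $y\in\mathrm{SP}(G_x)$ and outcome $r_e\in A_x$, so (a) follows from Lemma 5.

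If $\theta(e)\in\mathrm{Out}(G)$, then $\theta(e)\in A_x$ for some $x$. For every such $x$, statement (b) for $G_x$ gives $\kappa(x)(e)=\{\theta(e)\}$. Thus $r_e=\theta(e)$, and the moves selected are exactly these $x$. Statement (b) for the subgames and Lemma 5 now give (b) for $G$.

*Lower bounds.* For $o\in O$, consider the following game $G^o$. The first player maximises the indicator function of $o$, the second accepts every move, and
$$q(\mathsf{go},y)=y,\qquad q(\mathsf{stop},y)=o .$$
Its only subgame perfect play beginning with $\mathsf{go}$ is $(\mathsf{go},o)$. By (3), $\Pi(G^o)=a_o\otimes f_o$, where $w=f_o(\mathsf{go})$ does not depend on $o$.

If $T=T_E$, exactness gives an environment $e_o$ with $\mathsf{go}\in a_o(e_o)$ and $o\in w(e_o)$. It also forces $w(e_o)=\{o\}$. The $e_o$ are therefore distinct, and $|E|\ge m$.

For arbitrary $T$, Lemma 3(1) shows that $w[\eta\circ b]$ determines $b(o)$ for every $b:O\to\{0,1\}$ and every $o$. This gives $2^m$ distinct elements of $T\{0,1\}$. ∎

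The construction uses only the surjection $\theta$. Taking $E=O=\mathbb R^n$, it therefore also applies to all classical games with payoffs in $\mathbb R^n$.

## 5 Relation to arbitrary monads

In Theorem 10 the environment lets successive players agree on a target, although the product passes no earlier moves to later selection functions. We now isolate this ability in a form that makes sense for every monad.

**Definition 11 (Correlating sequence).** Let $C$ be a finite nonempty set of *colours*, and let $L=C\sqcup\{*\}$. Given $g_1,\dots,g_\ell:TL$, put
$$W_0=\eta(),\qquad W_d=g_d\otimes W_{d-1}:T(L^d).$$
The sequence is *correlating* if, for all $1\le d\le\ell$ and $c\in C$, the set $\operatorname{supp}W_d$ contains exactly one word beginning with $c$, namely $c^d$.

Once the first factor returns a colour, all later factors must return that colour. Nothing is required after a first letter $*$. If all the $g_d$ equal one operation $g:TC$, the condition makes $g$ satisfy the identity defining Płonka's diagonal algebras [11],
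$$g\big(g(z_{11},\dots,z_{1m}),\dots,g(z_{m1},\dots,z_{mm})\big)=g\big(g(z_{11},\dots,z_{11}),\dots,g(z_{mm},\dots,z_{mm})\big),$$
whose right side is $g(z_{11},\dots,z_{mm})$ when $g$ is idempotent.

**Theorem 12.** *For any monad $T$ on sets, the following are equivalent.*

1. *For every outcome set and every shape, there is an exact translation into $T$.*
2. *For every shape $(X_1,\dots,X_n)$, there are a $T$-algebra $R$, a map $\iota:\{0,1\}^n\to R$ and selection functions $\delta_i:\mathcal J^T_RX_i$ with the following property. For every $i$ and every $q:X_i\times\cdots\times X_n\to\{0,1\}^n$, the support of*
$$(\delta_i\otimes\cdots\otimes\delta_n)(\iota\circ q)$$
*consists of subgame perfect plays of the classical game with payoffs $q$, and includes a play for each subgame perfect payoff vector.*
3. *$T$ has correlating sequences of every finite length, for every finite nonempty set of colours.*

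*Proof.* For $1\Rightarrow2$, take $O=\{0,1\}^n$ and translate the classical players. We next build a translation from a correlating sequence, and then extract a correlating sequence from a test game.

**$3\Rightarrow1$:** Fix $O$ and a shape. Take as colours all plays, $C=X_1\times\cdots\times X_n$, and choose a correlating sequence $g_1,\dots,g_{n+1}$. Let $R=TO$ and $\iota=\eta$.

For $0\le d\le n$, call $\varphi:C\to O$ a *$d$-label* of $r:TO$ if there is $\sigma:L^d\to TO$ with
$$r=W_d[\sigma],\qquad\sigma(c^d)=\eta\,\varphi(c)\quad\text{for all }c\in C .$$
An element has at most one $d$-label. This is Lemma 3(1), applied to $g_{d+1}\otimes W_d$ with $x=c$ and $y_0=c^d$.

Consider round $i$, and put $d=n-i+1$. We define $\varepsilon^{(i)}(\kappa)$ arbitrarily unless every $\kappa(x)$ has a $(d-1)$-label $\varphi_x$. If these labels exist, put $S_x=\varphi_x(C)$ and $A_x=A_x(\varepsilon,S)$. By Lemma 5(1) we can choose

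- a move $x_*$ with $A_{x_*}=S_{x_*}$;
- for each colour $c=(c_1,\dots,c_n)$, a move $x_c$ with $\varphi_{x_c}(c)\in A_{x_c}$, taking $x_c=c_i$ whenever possible.

Define
$$\varepsilon^{(i)}(\kappa)=g_d\big[\,c\mapsto\eta x_c,\ \ *\mapsto W_{d-1}[w\mapsto\eta x_*]\,\big].$$

We claim that, for every game $G$ on the last $d$ move sets, there are a map $\rho:C\to\mathrm{SP}(G)$ and a substitution $\sigma$ on $L^d$ such that:

- (a) $\Pi(G)=W_d[\sigma]$, and $\sigma(c^d)=\eta\,\rho(c)$ for all $c$;
- (b) $\rho(c)$ is the suffix of $c$ of length $d$ whenever that suffix lies in $\mathrm{SP}(G)$;
- (c) $\operatorname{supp}\Pi(G)\subseteq\mathrm{SP}(G)$.

This suffices. By (b), $\rho$ is onto. By (a) and Lemma 3(2), applied to $g_{d+1}\otimes W_d$, every $\rho(c)$ lies in $\operatorname{supp}\Pi(G)$. Together with (c), this is exactness.

The claim is trivial for $d=0$. Let $d\ge1$, and let $\rho_x,\sigma_x$ be the data for $G_x$. By (a), the element $\kappa(x)$ in (3) has the $(d-1)$-label
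$$\varphi_x(c)=q(x\,\rho_x(c)).$$
Since $\rho_x$ is onto, $S_x=\mathrm{Out}(G_x)$. The monad laws give
$$\Pi(G)=g_d\big[\,c\mapsto x_c\cdot\Pi(G_{x_c}),\ \ *\mapsto W_{d-1}[w\mapsto x_*\cdot\Pi(G_{x_*})]\,\big].$$
Substituting $\Pi(G_{x_c})=W_{d-1}[\sigma_{x_c}]$, we see that (a) holds with
$$\sigma(cw)=x_c\cdot\sigma_{x_c}(w),\qquad\sigma(*w)=x_*\cdot\Pi(G_{x_*}),\qquad\rho(c)=x_c\,\rho_{x_c}(c).$$
The choice of $x_c$ and Lemma 5(2) ensure that $\rho(c)\in\mathrm{SP}(G)$.

For (b), suppose that $c_i\cdots c_n\in\mathrm{SP}(G)$. By Lemma 5(2) and the induction hypothesis, $\rho_{c_i}(c)=c_{i+1}\cdots c_n$ and $\varphi_{c_i}(c)\in A_{c_i}$. Hence $x_c=c_i$, and $\rho(c)=c_i\cdots c_n$.

For (c), a word in $\operatorname{supp}W_d$ is either some $c^d$ or begins with $*$. In the first case, its image under $\sigma$ is $\eta\,\rho(c)$. In the second, its image is supported on plays $x_*y$ with $y\in\mathrm{SP}(G_{x_*})$. All these plays are subgame perfect, because $A_{x_*}=S_{x_*}$. Lemma 2(2) gives (c).

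**$2\Rightarrow3$:** Fix $C$ and $\ell\ge1$, and put $N=\ell+1$. The test game has $N$ blocks of rounds, numbered $N,\dots,1$ in order of play. In block $j$, a *chooser* first names a colour. Then, for each $c\in C$ in a fixed order, a *guard* $(c,j)$ plays $\mathsf{go}$ or $\mathsf{stop}$. All payoffs are $0$, with two exceptions.

- If nobody stops and $c$ is the colour named in block $1$, then the guards $(c,1),\dots,(c,N)$ each receive $1$.
- If the first guard to stop is $(c,j)$, and $c$ is the colour named in block $j$, then this guard receives $1$.

For $1\le d\le N$, let $H_d$ be the game on the last $d$ blocks given by the same rules. Its payoff vectors still include the players of earlier blocks. Write $\bar c$ for the play of a single block in which $c$ is named and nobody stops. For $d\ge2$, the subgame of $H_d$ after any $\bar c$ is $H_{d-1}$.

We first show that $\bar c^{\,d}$ is the unique subgame perfect play of $H_d$ beginning with $\bar c$. Apply Lemma 5(2) along the block $\bar c$. The chooser is indifferent. A guard $(c',d)$ with $c'\ne c$ receives $0$ by stopping, and so accepts every continuation after $\mathsf{go}$. The guard $(c,d)$ receives $1$ by stopping, and so accepts exactly the continuations that pay $1$.

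Hence $\bar c\,y$ is subgame perfect if and only if $y$ is subgame perfect in the remaining game, nobody stops in $y$, and the colour named in block $1$ is $c$. By induction on $d$, this means that $y=\bar c^{\,d-1}$.

The payoff vector of $\bar c^{\,d}$ determines $c$ and has $N\ge2$ nonzero entries. A play containing a stop has at most one. So no other subgame perfect play has this payoff vector. Let $\Pi_d$ be the product that condition 2 supplies for $H_d$, and put $\Pi_0=\eta()$. We conclude that, for $1\le d\le N$,
$$\bar c^{\,d}\text{ is the unique play in }\operatorname{supp}\Pi_d\text{ that begins with }\bar c.\tag{$\star$}$$

Unfolding (3) through the rounds of block $d$ and using the monad laws gives $\Pi_d=B_d\otimes f_d$. Here $B_d$ belongs to $T$ of the set of plays of one block, and $f_d(\beta)$ is the product for the subgame after $\beta$. In particular, $f_d(\bar c)=\Pi_{d-1}$.

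Below, $\beta$ ranges over the plays of one block that contain a stop. Define
$$g_d=B_d\big[\,\bar c\mapsto\eta c,\ \ \beta\mapsto f_d(\beta)[y\mapsto\eta{*}]\,\big],$$
and form the $W_d$ as in Definition 11. Define substitutions $\tau_d$ on the plays of $H_d$ by $\tau_0()=\eta()$ and
$$\tau_d(\bar c\,y)=c\cdot\tau_{d-1}(y),\qquad\tau_d(\beta y)=*\cdot W_{d-1}.$$
Then $\tau_d(\bar c^{\,d})=\eta(c^d)$. Moreover $W_d=\Pi_d[\tau_d]$, by induction on $d$:
$$W_d=B_d\big[\,\bar c\mapsto c\cdot\Pi_{d-1}[\tau_{d-1}],\ \ \beta\mapsto f_d(\beta)[y\mapsto *\cdot W_{d-1}]\,\big]=(B_d\otimes f_d)[\tau_d].$$

By $(\star)$ and Lemma 2(2), every word in $\operatorname{supp}W_d$ is some $c^d$ or begins with $*$. For $1\le d\le\ell$, apply Lemma 3(2) to $\Pi_{d+1}=B_{d+1}\otimes f_{d+1}$, with $x=\bar c$, $y_0=\bar c^{\,d}$ and $\sigma=\tau_d$. Its hypothesis is $(\star)$, and its conclusion is $c^d\in\operatorname{supp}W_d$. Thus $g_1,\dots,g_\ell$ is correlating. ∎

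The criterion is easy to apply to familiar monads.

**Corollary 13.**

1. *The conditions of Theorem 12 fail if $T\{0,1\}$ is finite. They also fail if $\operatorname{supp}(a\otimes b)=\operatorname{supp}a\times\operatorname{supp}b$ always holds. In particular, they fail for $\mathcal P_{\mathrm f}$, lists, multisets and finitely supported probability distributions.*
2. *For the reader monad $E\to X$, the monad $T_E$, the state monad $E\to X\times E$ and the continuation monad $(X\to E)\to E$, the conditions hold if and only if $E$ is infinite.*

In the positive examples above, a single operation can be repeated and the letter $*$ is never used. In general, the length in condition 3 cannot be bounded and the extra letter cannot be dropped.

**Proposition 14.**

1. *For every $\ell\ge1$, some monad has correlating sequences of length $\ell$ for all finite nonempty colour sets, but has none of length $\ell+1$ with two colours.*
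2. *Some monad satisfies the conditions of Theorem 12, but has no correlating sequence of length two, with two colours, whose terms are supported on the colours alone.*

The proof of $3\Rightarrow1$ uses a sequence of length $n+1$ for games with $n$ rounds. So for every $n$ there is a monad with exact translations for all shapes of at most $n$ rounds, but not for all shapes. No fixed number of rounds suffices to test a monad.

## 6 Appendix: Proofs

*Proof of Lemma 2.* For (1), change $\sigma$ into $\tau$ one argument at a time. There are finitely many changes, and each occurs outside the support.

For (2), the first assertion follows from $(\eta x)[\sigma]=\sigma(x)$. For the second, let $y$ lie outside the union, and let $\gamma,\gamma'$ agree away from $y$. Then $\sigma(x)[\gamma]=\sigma(x)[\gamma']$ for every $x\in\operatorname{supp}t$. By (1), $t[\sigma][\gamma]=t[\sigma][\gamma']$. ∎

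*Proof of Lemma 5.* (1) Any $x\in\varepsilon(p)$ has $p(x)\in A_x$. If every $S_x\setminus A_x$ were nonempty, a choice of $p(x)\in S_x\setminus A_x$ for all $x$ would contradict this.

(2) A strategy profile of $G$ consists of a first move $x$ and an independently chosen profile for each $G_{x'}$. It is subgame perfect exactly when all these profiles are subgame perfect and $x\in\varepsilon(p)$, where $p(x')$ is the outcome of the profile for $G_{x'}$. This gives the equivalence. Existence follows from (1) by induction on the number of rounds. ∎

*Proof of Corollary 13.* (1) If $T\{0,1\}$ is finite, then Theorem 10(2) contradicts condition 1 for a large enough finite outcome set. Suppose instead that supports of products are products of supports. If $\operatorname{supp}(g_2\otimes g_1)$ contains $cc$ and $c'c'$, then it contains $cc'$. So no sequence of length two with two colours is correlating. Each of the four monads listed has this property.

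(2) If $E$ is finite, then $T\{0,1\}$ is finite in all four cases. Let $E$ be infinite, and fix $C$. We take all the $g_d$ equal to one term $g$.

For the first three monads, choose a surjection $\theta:E\to C$. Let $g(e)$ be $\theta(e)$, $\{\theta(e)\}$ or $(\theta(e),e)$ respectively. Then
$$W_d[\sigma](e)=\sigma(\theta(e)^d)(e).$$

For the continuation monad, choose a bijection $E\cong E^C$ with components $\pi_c$. Define $g$ by $\pi_c(g(k))=\pi_c(k(c))$. Then
$$\pi_c(W_d[\sigma](k))=\pi_c(\sigma(c^d)(k)).$$

In every case, $W_d[\sigma]$ depends on each $\sigma(c^d)$ and on no other value of $\sigma$. Hence $\operatorname{supp}W_d=\{c^d\mid c\in C\}$. ∎

*Proof of Proposition 14.* In both monads below, an element of $TX$ is a finitely supported family of coefficients, and bind is given by $t[\sigma](z)=\sum_xt(x)\,\sigma(x)(z)$. The support is the set of indices with nonzero coefficient. The coefficient of a word in $W_d$ is the product of the coefficients of its letters.

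(1) Let $T$ be the free module monad of the commutative ring
$$\mathbb Q[t_1,t_2,\dots]\big/\big(t_it_j\ (i\ne j),\ t_i^{\ell+1}\big).$$
This ring is local, and its maximal ideal $\mathfrak m$ satisfies $\mathfrak m^{\ell+1}=0$. Identify $C$ with a set of positive integers. The choice $g_d(c)=t_c$ and $g_d(*)=0$ gives a correlating sequence of length $\ell$.

Suppose there were one of length $\ell+1$ with colours $c\ne c'$. For $1\le d\le\ell$ we would have
$$g_{d+1}(c)\,W_d(c'^{\,d})=0,\qquad W_d(c'^{\,d})\ne0,$$
so $g_{d+1}(c)\in\mathfrak m$. Likewise $g_2(c')g_1(c)=0$ and $g_2(c')\ne0$, so $g_1(c)\in\mathfrak m$. The coefficient of $c^{\ell+1}$ in $W_{\ell+1}$ then lies in $\mathfrak m^{\ell+1}=0$, a contradiction.

(2) Let $TX$ consist of the finitely supported families of continuous functions $[0,1]\to[0,1]$ with sum $1$. For each colour $c$, choose nondegenerate closed intervals $I_{c,0}\supset I_{c,1}\supset\cdots$, each in the interior of its predecessor, with the $I_{c,0}$ pairwise disjoint.

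Let $g_d(c)$ equal $1$ on $I_{c,d}$ and vanish outside $I_{c,d-1}$. Put $g_d(*)=1-\sum_cg_d(c)$. Wherever $g_d(c)\ne0$, we have $g_j(c)=1$ for all $j<d$, so all other coefficients of $g_j$ vanish there. The coefficient of $c^d$ equals $1$ on $I_{c,d}$. The sequence is therefore correlating.

Now suppose that $g_1,g_2$ is correlating and supported on two colours. Then $g_2(c)g_1(c')=0$ whenever $c\ne c'$. Since both families sum to $1$,
$$g_2(c)=g_2(c)g_1(c)=g_1(c).$$
So $g_1(c)$ is a nonzero continuous idempotent on $[0,1]$, and hence is constantly $1$. This holds for both colours, contradicting the fact that their coefficients sum to $1$. ∎
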